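# A Short Proof of Attainment for Nonconvex Simple Integrals of Product Type

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of a theorem of Celada and Perrotta on the problem

$$\min\left\{\int_0^T g(x(t))\,f(x'(t))\,dt:\ x\in AC([0,T]),\ x(0)=x_0,\ x(T)=x_T\right\}.\tag{$\mathcal P$}$$

Here $g$ is continuous and positive, $f:\mathbb R\to[0,\infty]$ is proper and lower semicontinuous, and the convex envelope $f^{**}$ is affine on no half line. The theorem says that $(\mathcal P)$ is solvable whenever the problem with $f^{**}$ in place of $f$ is, provided that $g$ is monotone near each point on either side and has no strict local minima. We follow the path of a relaxed solution at new speeds and spend the time left over in a single loop. The linear lower bound on $f^{**}$ in the original statement is not needed. Of $g$ it is enough to ask that every point $m$ be an endpoint of a nondegenerate interval on which $g\le g(m)$.

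*Key Words:* nonconvex variational problems; simple integrals; relaxation; change of time.

---

The subject of this note is the solvability of $(\mathcal P)$ when $f$ is not convex. Throughout, $f:\mathbb R\to[0,\infty]$ is proper and lower semicontinuous and $g:\mathbb R\to(0,\infty)$ is continuous. One starts from a solution of the relaxed problem

$$\min\left\{\int_0^T g(x(t))\,f^{**}(x'(t))\,dt:\ x\in AC([0,T]),\ x(0)=x_0,\ x(T)=x_T\right\}\tag{$\mathcal P^{**}$}$$

and tries to move its derivative into the set where $f=f^{**}$ without raising the cost.

This is not always possible. For $g(\zeta)=1+|\zeta|$, $f(\xi)=1+(|\xi|-1)^2$ and $x_0=x_T=0$, fine oscillations approach the infimum $T$, but no function attains it. One way to exclude such examples is to assume $f^{**}(0)=f(0)$, as in Fusco, Marcellini and Ornelas [8] and Ornelas [10]. Celada and Perrotta [4, Theorem 1.2] placed the restriction on $g$ instead. They proved that a solution of $(\mathcal P^{**})$ yields one of $(\mathcal P)$ if $f^{**}$ is affine on no half line, $f^{**}(\xi)\ge c_0|\xi|-c_1$ for some $c_0>0$ and $c_1\ge 0$, and

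(a) for each $m\in\mathbb R$ there is $\delta>0$ such that $g$ is monotone on $[m-\delta,m]$ and on $[m,m+\delta]$;

(b) $g$ has no strict local minima.

Their proof perturbs the relaxed solution near density points and glues the perturbations by Vitali's covering theorem. A separate, delicate analysis is needed at the strict local maxima of $g$. More general autonomous Lagrangians were later studied by the same authors [5], by Carlota [2], by Cupini and Marcelli [7], who use a monotonicity property of minimizers, and by Bianchini and Cupini [1], who allow finite-valued Lagrangians that are not convex at zero.

Our proof makes one global change of time. On an affine piece of $f^{**}$ that lies over zero velocity, we always move at full speed. On any other piece, we move slowly where time is cheap and quickly where it is expensive, keeping the total duration. The time saved is spent in one loop based at a point of the path where $g$ is least. The shape of $g$ matters only at that point, and its maxima play no role. We use no covering theorem, Liapunov convexity theorem, necessary condition or rearrangement of minimizers. In fact the construction applies to every trajectory, minimizing or not.

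The ingredients have a history. Changing the speed along a fixed path, and collecting the time saved at one favourable point, are ideas from the work of Ornelas [10], Cellina and Ornelas [6], and Carlota and Ornelas [2, 3], to which our argument is closest. The choice between slow and fast is the bathtub principle [9, Theorem 1.14], which we prove in the form needed. The loop is the classical sawtooth, whose teeth also appear in [4]. As far as we recall, oscillations replace a stop in [2] as well. What we offer is a direct assembly of these ideas into a short, complete proof. We have not compared our hypotheses in detail with those of the general results in [1, 2, 5], and we claim no priority for the statement.

Section 1 states the result and deduces the theorem of [4] from it. Section 2 contains the proof.

## 1. NOTATION AND STATEMENT OF THE RESULT

We write

$$I(x)=\int_0^T g(x)f(x')\,dt,\qquad I^{**}(x)=\int_0^T g(x)f^{**}(x')\,dt,$$

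and we agree that $0\cdot\infty=0$. The envelope $f^{**}$ is the supremum of the affine minorants of $f$. It is convex, lower semicontinuous, and continuous in the interior of the set where it is finite, and $0\le f^{**}\le f$. As in [4], it is called *strictly convex at infinity* if it agrees with a real affine function on no half line.

The following description of the set $D=\{f^{**}<f\}$ is standard. We prove it for completeness.

**Proposition 1.1.** *Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous, with $f^{**}$ strictly convex at infinity. Then $D$ is open, and each of its components is a bounded interval $(\alpha,\beta)$ for which there are $q,d\in\mathbb R$ with*

$$f^{**}(\xi)=q+d\xi\ \text{ on }[\alpha,\beta],\qquad f(\xi)=q+d\xi\ \text{ for }\xi\in\{\alpha,\beta\}.\tag{1.1}$$

*Proof.* Let $\xi\in D$ and $f^{**}(\xi)<c<f(\xi)$, so that $f>c$ near $\xi$. If $f$ were identically $\infty$ on one side of $\xi$, a steep enough line through $(\xi,c)$ would lie below $f\ge0$, contradicting $f^{**}(\xi)<c$. So $f^{**}$ is finite somewhere on each side of $\xi$, and is therefore continuous at $\xi$. Hence $f^{**}<c<f$ on some interval $[\xi-\delta,\xi+\delta]$, and $D$ is open.

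The affine function that agrees with $f^{**}$ at $\xi\pm\delta$ is below $c$ on this interval and below $f^{**}$ outside it. It is thus a minorant of $f$, hence of $f^{**}$, and by convexity it equals $f^{**}$ on the interval. So $f^{**}$ is affine on each component of $D$, and the component must be bounded. By convexity and lower semicontinuity the affine formula extends to the endpoints. These are not in $D$, so $f=f^{**}$ there. ∎

**Theorem 1.2.** *Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous, with $f^{**}$ strictly convex at infinity, and let $g:\mathbb R\to(0,\infty)$ be continuous. Assume either that $f^{**}(0)=f(0)$ or that*

$$\text{every }m\in\mathbb R\text{ is an endpoint of a nondegenerate closed interval on which }g\le g(m).\tag{1.2}$$

*Then for every $z\in AC([0,T])$ there is $x\in AC([0,T])$ with*

$$x(0)=z(0),\qquad x(T)=z(T),\qquad I(x)\le I^{**}(z).$$

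*In particular, if $(\mathcal P^{**})$ has a solution, then so does $(\mathcal P)$.*

The last assertion follows because $I^{**}\le I$. If $z$ solves $(\mathcal P^{**})$, then $I(x)\le I^{**}(z)\le I(\tilde x)$ for every admissible $\tilde x$.

The next corollary is [4, Theorem 1.2] with the hypothesis $f^{**}(\xi)\ge c_0|\xi|-c_1$ removed.

**Corollary 1.3.** *Let $f:\mathbb R\to[0,\infty]$ be proper and lower semicontinuous, with $f^{**}$ strictly convex at infinity. Let $g:\mathbb R\to(0,\infty)$ be continuous and satisfy* (a) *and* (b). *If $(\mathcal P^{**})$ has a solution, then so does $(\mathcal P)$.*

*Proof.* Given $m$, take $\delta$ from (a). By (b) there is $\zeta$ with $0<|\zeta-m|\le\delta$ and $g(\zeta)\le g(m)$. By monotonicity, $g\le g(m)$ between $m$ and $\zeta$. So (1.2) holds. ∎

Condition (1.2) is strictly weaker than (a) and (b) together. For instance, it holds for the function equal to $1+\max\{\zeta\sin(1/\zeta),0\}$ for $\zeta>0$ and to $1$ for $\zeta\le 0$, which is given in [4] as an example violating (a).

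## 2. PROOF OF THE THEOREM

We first describe the change of time. The stretch of path that $z$ covers in time $dt$ will be covered in time $\rho\,dt$, at velocity $v$. The factor $\rho$ may vanish.

**Lemma 2.1.** *Let $z\in AC([0,T])$, and let $v,\rho$ be real Borel functions on $[0,T]$ with $\rho\ge0$, $S=\int_0^T\rho\,dt<\infty$ and $z'=\rho v$ a.e. Then there is $y\in AC([0,S])$, with the same range as $z$, such that $y(0)=z(0)$, $y(S)=z(T)$ and*

$$\int_0^S g(y)f(y')\,ds=\int_0^T g(z)f(v)\,\rho\,dt.$$

*Proof.* The function $\varphi(t)=\int_0^t\rho$ is continuous, nondecreasing and onto $[0,S]$. Let $\psi(s)=\min\{t:\varphi(t)=s\}$. Then $\psi(s)\le t$ if and only if $s\le\varphi(t)$. So $\psi$ carries Lebesgue measure on $[0,S]$ to the measure $\rho\,dt$, and

$$\int_0^{\varphi(t)}h(\psi(s))\,ds=\int_0^t h\rho\tag{2.1}$$

for every Borel function $h$ such that $h\ge0$ or $h\rho$ is integrable.

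Since $|v|\rho=|z'|$ a.e., the function $v\circ\psi$ is integrable. Put $y(s)=z(0)+\int_0^s v\circ\psi$. Formula (2.1) with $h=v$ gives $y\circ\varphi=z$, which proves the claims about the range and the endpoints. Moreover, $y=y\circ\varphi\circ\psi=z\circ\psi$, and $y'=v\circ\psi$ a.e. Now apply (2.1) with $h=g(z)f(v)$ and $t=T$. ∎

*Proof of Theorem 1.2.* We may assume $I^{**}(z)<\infty$, since otherwise $x=z$ will do. Fix a real-valued Borel representative of $z'$. Let $m$ be a minimum point of $g$ on the compact set $z([0,T])$, and put

$$\kappa=g(m)f^{**}(0)\in[0,\infty].$$

This is the relaxed cost of resting at $m$ for one unit of time. The proof has three steps.

**Step 1.** There are real Borel functions $v$ and $\rho\ge0$ with $z'=\rho v$ such that

$$\tau:=T-\int_0^T\rho\,dt\ge0,\qquad \int_0^T g(z)f(v)\,\rho\,dt+\kappa\tau\le I^{**}(z).\tag{2.2}$$

**Step 2.** If $\tau>0$, there is a loop $u\in AC([0,\tau])$ with $u(0)=u(\tau)=m$ and $\int_0^\tau g(u)f(u')\,dt\le\kappa\tau$.

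**Step 3.** Changing time and inserting the loop gives $x$.

*Proof of Step 1.* Where $z'\notin D$, take $v=z'$ and $\rho=1$, so that $f(v)\rho=f^{**}(z')$. The rest of $[0,T]$ is the disjoint union of the countably many sets $E=\{t:\alpha<z'(t)<\beta\}$, one for each component $(\alpha,\beta)$ of $D$.

Fix such a set, take $q,d$ from (1.1), and put $w=q\,g(z)$. On $E$ we shall choose $v$ with nonzero values in $\{\alpha,\beta\}$, in such a way that $\rho=z'/v$ is bounded and nonnegative. By (1.1), $f(v)\rho=q\rho+dz'=f^{**}(z')+q(\rho-1)$, that is,

$$g(z)f(v)\,\rho=g(z)f^{**}(z')+w\,(\rho-1)\qquad\text{on }E.$$

It is therefore enough to arrange that

$$\tau_E:=\int_E(1-\rho)\,dt\ge0,\qquad \int_E w\,(\rho-1)\,dt+\kappa\tau_E\le0.\tag{2.3}$$

Indeed, we then have $\int_E g(z)f(v)\rho\,dt+\kappa\tau_E\le\int_E g(z)f^{**}(z')\,dt$, with all three terms nonnegative. Summing over the sets $E$ and adding the contribution of $\{z'\notin D\}$ gives (2.2), with $\tau=\sum_E\tau_E$.

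*Case 1: $0\in[\alpha,\beta]$.* Take $v=\beta$ where $z'\ge0$ and $v=\alpha$ where $z'<0$. Then $v\ne0$ and $0\le\rho<1$ on $E$, so $\tau_E\ge0$. Here $q=f^{**}(0)\ge0$, so $w\ge q\,g(m)=\kappa$. Hence

$$\int_E w\,(\rho-1)\,dt+\kappa\tau_E=\int_E(w-\kappa)(\rho-1)\,dt\le0.$$

*Case 2: $0\notin[\alpha,\beta]$.* On $E$ the two candidates $z'/\alpha$ and $z'/\beta$ for $\rho$ are bounded and positive, and they lie on opposite sides of $1$. Call them $\rho_-<1<\rho_+$. We take $\rho=\rho_+$ on a Borel set $A\subset E$ and $\rho=\rho_-$ on $E\setminus A$. Then $\tau_E=a-\mu(A)$, where

$$\mu(B)=\int_{B\cap E}(\rho_+-\rho_-)\,dt,\qquad a=\int_E(1-\rho_-)\,dt\in[0,\mu(E)].$$

Let $c$ be the least number in $[\min w,\max w]$ with $\mu(\{w\le c\})\ge a$. Then $\mu(\{w<c\})\le a$. By the intermediate value theorem, there is $r\in[0,T]$ for which

$$A=E\cap\Big(\{w<c\}\cup\big(\{w=c\}\cap[0,r]\big)\Big)$$

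has $\mu(A)=a$. With this choice $\tau_E=0$. Also, $w\le c$ where $\rho>1$, and $w\ge c$ where $\rho<1$. Hence

$$\int_E w\,(\rho-1)\,dt=\int_E(w-c)(\rho-1)\,dt\le0.$$

So (2.3) holds in both cases.

*Proof of Step 2.* If $f(0)=f^{**}(0)$, take $u\equiv m$. Otherwise $0$ lies in a component $(\alpha,\beta)$ of $D$, for which (1.1) holds with $q=f^{**}(0)\ge0$. Let $J$ be the interval that (1.2) provides at $m$.

Since $\alpha<0<\beta$, we can leave $m$ in the direction of $J$ with one of the slopes $\alpha,\beta$ and return to $m$ with the other. Such a tooth can be given any duration, and its height is proportional to its duration. Let $u$ consist of $n$ teeth of duration $\tau/n$, with $n$ so large that $u$ stays in $J$. Because $u(0)=u(\tau)$, we have $\int_0^\tau g(u)u'\,dt=0$. So (1.1) gives

$$\int_0^\tau g(u)f(u')\,dt=q\int_0^\tau g(u)\,dt\le q\,g(m)\,\tau=\kappa\tau.$$

*Proof of Step 3.* Apply Lemma 2.1 to the pair $v,\rho$ of Step 1. This gives $y\in AC([0,T-\tau])$ with the same range and end values as $z$. If $\tau=0$, take $x=y$. Otherwise choose $s$ with $y(s)=m$ and set

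$$x(t)=\begin{cases}y(t),&0\le t\le s,\\ u(t-s),&s\le t\le s+\tau,\\ y(t-\tau),&s+\tau\le t\le T.\end{cases}$$

In either case $x\in AC([0,T])$, $x(0)=z(0)$ and $x(T)=z(T)$. By Lemma 2.1, Step 2 and (2.2),

$$I(x)\le\int_0^T g(z)f(v)\,\rho\,dt+\kappa\tau\le I^{**}(z).\qquad∎$$
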